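# A FOURTH-ROOT LAW FOR THE STABILITY OF SENSORS UNDER SAMPLING, FOR BOUNDED AND POSSIBLY DISCONTINUOUS PAYOFFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor is a probability distribution over the distributions that a decision-maker may face, and its value is the mean of the corresponding optimal values. We ask how accurately this value is determined when each distribution is seen only through $m$ observations, whose joint law is known within $\eta$ in total variation. Let $L=\min\{m,\log(1/\eta)\}$. For bounded payoffs with $2\le k\le L^2$ decisions, the worst-case error is $\eta+k^{1/4}/\sqrt{mL}$, up to powers of $\log L$. Correspondingly, the least worst-case bias with which the largest of $k\le m^2$ expectations of bounded functions can be estimated is $k^{1/4}/m$, up to logarithms. We also treat bounded payoffs on a $d$-dimensional cube of decisions that are Lipschitz apart from jumps across a bounded number of hyperplanes, as in mixed-integer recourse. For these the error is at most $\eta+m^{-1/2}L^{-\min\{1/2,1/d\}+o(1)}$, and the exponent is optimal when $d\le2$ or $L\le m^{1/6}$. No condition is placed on the sensor.

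## 1. INTRODUCTION

This paper determines how much sampled data can reveal about the value of a sensor. Sensors were introduced by Artstein and Wets [1] to price an inquiry, such as a market research, before it is carried out. In [2] they point out that a sensor is itself subject to sampling errors. They prove that its value is continuous under weak convergence, provided, among other conditions, that no distribution in the support of the limit charges the discontinuities of the payoff. We model the sampling explicitly and look for the size of the resulting error, with no condition on the sensor.

The underlying problem is

$$(*)\qquad \operatorname*{maximize}_{x\in X}\ \int_\Xi f(x,\xi)P(d\xi),\qquad f(x,\xi)=c(x)+h(x,\xi).$$

Here $X$ and $\Xi$ are Borel subsets of complete separable metric spaces, and $c$ and $h$ are real Borel functions. Throughout, $c$ is bounded above and $|h|\le1$. We write $h_x=h(x,\cdot)$ and $Pg=\int g\,dP$, and denote the supremum in $(*)$ by $v(P)$. A sensor is a probability measure $S$ on the space of distributions $P$, and

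$$val(f,S)=\int v(P)\,S(dP).$$

Think of $P$ as the distribution of demand in a market drawn according to $S$. Records of past markets contain only a finite number $m$ of independent observations from each $P$. However many markets are recorded, they disclose no more than the measure

$$S^{(m)}=\int P^{m}\,S(dP)$$

on $\Xi^m$, and finitely many markets disclose it only approximately. The relevant modulus of stability is therefore

$$\omega_f(m,\eta)=\sup\big\{|val(f,S)-val(f,S')| : \|S^{(m)}-S'^{(m)}\|\le\eta\big\},$$

where $\|\cdot\|$ is the total variation norm. We take $m\ge3$ and $0\le\eta\le e^{-3}$, and put $L=\min\{m,\log(1/\eta)\}$. Closeness in this sense is not implied by weak convergence, so our results complement [2, Theorem 7.2] and do not contain it.

Replacing $P$ by the empirical measure gives an error of order $m^{-1/2}$. We show that for $k$ decisions, $2\le k\le L^2$, the true worst-case order of $\omega_f$ is

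$$\eta+\frac{k^{1/4}}{\sqrt{mL}}, \tag{1.1}$$

up to powers of $\log L$. When the functions $h_x$ have $L^2$ packing numbers $O(\delta^{-\alpha})$, uniformly in the measure, the worst-case order is

$$\eta+m^{-1/2}L^{-\min\{1/2,\,2/\alpha\}}, \tag{1.2}$$

up to an arbitrarily small power of $L$. Mixed-integer recourse with bounded data and $d$ first-stage variables has $\alpha=2d$. We show that (1.2) is attained by such problems if $d\le 2$ or $L\le m^{1/6}$. The same expressions give the least worst-case bias in estimating $v(P)$, and the minimax error in estimating $val(f,S)$ from $N$ markets. The results concern information; we do not claim that the estimators are efficient to compute.

Quantitative stability for mixed-integer programs, as in Schultz [23] and Römisch [22], compares all the expected payoffs under two distributions. For sampling it yields the order $m^{-1/2}$. The bias of the sampled optimal value is studied by Mak, Morton and Wood [15], and is reduced through smoothing by Dentcheva and Lin [7]. Multilevel methods for the value of information, see Hironaka et al. [11], draw as many observations from a given $P$ as they need, which is not possible here.

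The closest results concern the recovery of $S$ itself when $\Xi$ has two points. Li, Rabani, Schulman and Swamy [14] and Tian, Kong and Valiant [25] obtain the order $1/m$. Vinayak, Kong, Valiant and Kakade [26] obtain $1/\sqrt{m\log N}$ in a range of $m$ and $N$. Smooth mixing densities are treated by Lee and Kennedy [12], and inverse bounds for mixing measures are surveyed by Nguyen and Wei [18]. The paper [14] also covers sensors of finite dimension, with $m$ a high power of the dimension. To our knowledge, the dependence on the decision set in (1.1) and (1.2) is new. The exponent $1/4$ cannot be reached by approximating $v$ with a polynomial in the $k$ expected payoffs: up to logarithms, that method cannot beat $\sqrt k/m$ (Remark 7.4).

Several ideas are borrowed. The use of polynomial approximation and matching moments for nonsmooth functionals follows Lepski, Nemirovski and Spokoiny [13] and Cai and Low [5]. The polynomial in Lemma 4.1 is essentially that of Nisan and Szegedy [19]. Expanding such a polynomial, and then approximating each term with exponentially small error, is the device behind the approximate degree $n^{3/4}$ of the Boolean surjectivity function; see Sherstov [24] and Bun, Kothari and Thaler [4]. Our lower bound is a relative of the dual block composition used in [4]. What carries the device over to arbitrary payoffs and distributions is Lemma 3.1. It is a counterpart, for complex random variables, of the approximation of $t^M$ by polynomials of degree about $\sqrt M$ (Newman and Rivlin [17]). A related extrapolation of the sample size appears in Orlitsky, Suresh and Wu [20].

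Section 2 introduces the examples. Section 3 shows how a small sample can imitate a much larger one, and Section 4 puts the maximum in a form to which this applies. The bias of the value is estimated in Section 5, and the stability of sensors follows in Section 6. Section 7 constructs sensors that samples cannot separate. In Section 8 we return to the examples and prove sharpness.

Below, $\lambda=\log L$. The letter $C$ denotes positive constants that may change from line to line and never depend on $m,L,\eta,N,k$ or the sensor. A *statistic* is a bounded, universally measurable function of the observations. The suprema and selections that we use can be taken universally measurable, by [3, Chapter 7].

## 2. EXAMPLES

We measure the size of a decision set as follows.

**Definition 2.1.** The payoff $f$ is *of order* $\alpha>0$, with constant $A\ge1$, if the following holds for every finitely supported probability $Q$ and every $0<\delta\le1$. Any set of decisions whose functions $h_x$ are pairwise more than $\delta$ apart in $L^2(Q)$ has at most $A\delta^{-\alpha}$ elements. We then write $\gamma(\alpha)=\min\{1/2,2/\alpha\}$.

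In the examples, the monetary unit is chosen so that $|h|\le1$.

**Example 2.2. The newsboy with a fixed backorder cost.** This is [2, Example 2.1] with bounded demand. Let $X=\Xi=[0,1]$, let $p>q>0$ be the price and the unit cost, and let $K>0$. The payoff is $p\xi-qx$ if $\xi\le x$, and $(p-q)\xi-K$ otherwise.

**Example 2.3. Mixed-integer recourse.** Let $X\subset[0,1]^d$ and $h(x,\xi)=-\Phi(b(\xi)-V(\xi)x)$, where $b$ and $V$ are bounded Borel functions and

$$\Phi(b)=\min\{\langle q,y\rangle+\langle q',z\rangle : Wy+W'z=b,\ y\ge0,\ z\in Z\}.$$

Here $Z$ is a finite set of integer vectors, and $\Phi$ is assumed finite at all arguments that occur. A special case is the *fixed charge*

$$f(x,\xi)=-\mathbf 1\{t>\langle u,x\rangle\},\qquad \xi=(u,t),\quad u\in\mathbb R^d,\ |u|=1,\ |t|\le\sqrt d. \tag{2.1}$$

It arises from minimizing $z\in\{0,1\}$ subject to $2\sqrt d\,z-y=t-\langle u,x\rangle$ and $y\ge0$.

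**Example 2.4. The best of many ventures.** Let $\Xi=\{-1,1\}^{\mathbb N}$, and let the decision $0$ pay nothing. In the *finite version*, $X=\{0,\dots,k-1\}$ and $f(i,\xi)=\xi_i$ for $i\ge1$. In the *infinite version*, $X=\{0,1,\dots\}$ and $f(i,\xi)=i^{-1/\alpha}\xi_i$ for $i\ge 1$. The latter payoff is of order $\alpha$, since all decisions $i\ge(2/\delta)^\alpha$ have payoffs within $\delta/2$ of zero.

## 3. EXTRAPOLATION OF THE SAMPLE SIZE

We show that about $\sqrt{Ms}$ observations reproduce, in expectation and within $e^{-s}$, the characteristic function of a sum of about $M$ observations. A statistic has *cost* at most $n$ if it uses at most $n$ observations and its modulus is at most $e^n$. The classical facts on polynomials used here and later can be found in [8] and [21].

**Lemma 3.1.** Let $M\ge3$ and $1\le s\le M$. There is a complex Borel statistic $\Theta$, of cost at most $C\sqrt{Ms}\log^2M$, such that

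$$\big|E\,\Theta(Z_1,Z_2,\dots)-\exp\big(M(EZ_1-1)\big)\big|\le e^{-s}$$

whenever $Z_1,Z_2,\dots$ are independent and identically distributed in the closed unit disc.

**Proof.** If $|Z|\le1$, then $M(1-Z)=x+iy$ satisfies $0\le x\le2M$ and $y^2\le2Mx$. This region lies in the convex hull of the points

$$\pm i\sqrt{2M},\qquad 2^j\pm2i\sqrt{2^jM}\quad(0\le j\le\lceil\log_22M\rceil).$$

Call them $z_1,\dots,z_p$. Then $p\le C\log M$, $\operatorname{Re}z_l\ge0$, and $|z_l|^2\le8M(1+\operatorname{Re}z_l)$. Choose Borel functions $u_l$ with values in $[0,1]$ such that $M(1-Z)=\sum_lu_l(Z)z_l$. With $t_l=Eu_l(Z_1)$ we have

$$\exp\big(M(EZ_1-1)\big)=\prod_{l=1}^pe^{-z_lt_l}, \tag{3.1}$$

and each factor has modulus at most one.

Fix $z=z_l$, and put $x=\operatorname{Re}z$ and $\rho=\sqrt{s/M}\le1$. On the ellipse $t=\frac12(1+\cosh\rho\cos\vartheta+i\sinh\rho\sin\vartheta)$, whose foci are $0$ and $1$,

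$$-\operatorname{Re}(zt)\le\tfrac12\Big(-x+\sqrt{x^2+|z|^2\sinh^2\rho}\Big)\le\tfrac12+2M\sinh^2\rho\le\tfrac12+3s.$$

The middle inequality holds because the expression under the root is at most $(x+1+4M\sinh^2\rho)^2$. By Bernstein's theorem on analytic functions, a polynomial of degree $n$ approximates $e^{-zt}$ on $[0,1]$ within

$$2e^{1/2+3s-n\rho}/(e^\rho-1).$$

This is at most $e^{-s}/(2p)$ for some $n\le C\sqrt{Ms}\log M$. The product of the $p$ polynomials then differs from (3.1) by at most $(1+e^{-s}/2p)^p-1\le e^{-s}$.

Each polynomial is bounded by $2$ on $[0,1]$, so the moduli of its coefficients sum to at most $C^n$. Replace $t_l^j$ in it by $u_l(Z_1)\cdots u_l(Z_j)$, which has expectation $t_l^j$. Use disjoint groups of $n$ observations for different $l$, and let $\Theta$ be the product. Its cost is at most $Cpn$. ∎

We apply the lemma to functions of several groups of variables, with a different accuracy for each group. Call a function on a Euclidean space *elementary* if it is the Fourier transform of a complex measure of total variation at most one.

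**Definition 3.2.** Let $y_1,\dots,y_J$ be vector variables, and let $s_1,\dots,s_J\ge0$. The class $\mathcal A(\emptyset)$ consists of the constants of modulus at most one. A function $F(y_j,\dots,y_J)$ belongs to $\mathcal A(s_j,\dots,s_J)$ if $|F|\le1$ everywhere and $F$ is a finite sum

$$F=\sum_\iota a_\iota\,\varphi_\iota(y_j)\,F_\iota(y_{j+1},\dots,y_J),\qquad\sum_\iota|a_\iota|\le e^{s_j}, \tag{3.2}$$

with $\varphi_\iota$ elementary and $F_\iota\in\mathcal A(s_{j+1},\dots,s_J)$.

These classes are convex, contain the constant $1$, and increase with the parameters. When two functions are multiplied, their parameters add.

**Proposition 3.3.** Let $1\le s_1\le\dots\le s_J$, let $M_j\ge\max\{3,(J+1)s_j\}$, and let $F\in\mathcal A(s_1,\dots,s_J)$. Let $\psi_j$ be a measurable map from a space $\Omega$ to the space of $y_j$. For a probability $Q$ on $\Omega$, put

$$Y_j=\frac1{M_j}\sum_{i=1}^{\Pi_j}\psi_j(\zeta_{ji}),$$

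where the $\zeta_{ji}$ have law $Q$, the $\Pi_j$ are Poisson with means $M_j$, and all are independent. There is a statistic $U$ of independent observations from $Q$, not depending on $Q$, such that

$$|EU-EF(Y_1,\dots,Y_J)|\le2^Je^{-s_1}.$$

Its cost is at most $C\sum_j\sqrt{M_js_j}\log^2M_j$, where $C$ depends only on $J$.

**Proof.** We have $Ee^{i\langle w,Y_j\rangle}=\exp(M_j(EZ-1))$, where $Z=e^{i\langle w,\psi_j(\zeta)\rangle/M_j}$. Apply Lemma 3.1 with $s=(J+1)s_j$ and integrate over $w$. For each elementary $\varphi$, this gives a statistic $U_\varphi$ with

$$|EU_\varphi-E\varphi(Y_j)|\le e^{-(J+1)s_j}.$$

In particular $|EU_\varphi|\le2$. Reserve a separate group of observations for each $j$.

Proceed by downward induction on $j$, representing a constant by itself. To the function (3.2) assign $\sum a_\iota U_{\varphi_\iota}U_\iota$, where $U_\iota$ has been assigned to $F_\iota$. Let $e_j$ be the largest error in expectation at step $j$, so that $e_{J+1}=0$. Independence and $|F_\iota|\le1$ give

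$$e_j\le e^{s_j}\big(e^{-(J+1)s_j}+2e_{j+1}\big).$$

Hence

$$e_1\le\sum_j2^{j-1}e^{s_1+\dots+s_j-(J+1)s_j}\le2^Je^{-s_1}.$$

Step $j$ increases the cost by at most $s_j$ plus the cost in Lemma 3.1, and $s_j\le\sqrt{M_js_j}$. ∎

## 4. APPROXIMATION OF THE MAXIMUM

We now show that a maximum of $k$ numbers is close to a function whose parameter in Definition 3.2 is about $\sqrt k$. Together with the square root in Proposition 3.3, this produces the fourth root in (1.1).

**Lemma 4.1.** Let $B\ge2$ be an integer and $0<\kappa<1/2$. There is a multilinear polynomial $q:[0,1]^B\to[0,1]$, of degree at most $D=\lceil C\sqrt B\log(1/\kappa)\rceil$, such that

$$\Big|q(z)-\Big(1-\prod_i(1-z_i)\Big)\Big|\le\kappa\qquad\text{on }[0,1]^B.$$

The moduli of its coefficients sum to at most $(2B+1)^D$.

**Proof.** Let $\mathrm{Ch}_n$ be the Chebyshev polynomial of degree $n$. Since $\mathrm{Ch}_n(1+1/B)\ge\frac12(1+\sqrt{2/B})^n$, this number exceeds $1/\kappa$ for some $n\le C\sqrt B\log(1/\kappa)$. On $\{0,1\}^B$ put

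$$q(z)=1-\left(\frac{\mathrm{Ch}_n\big(1+(1-\sum z_i)/B\big)}{\mathrm{Ch}_n(1+1/B)}\right)^2,$$

and extend $q$ multilinearly. The bounds on the values and on the error hold at the vertices, hence on the cube. The coefficient of a monomial in $j$ variables is an alternating sum of $2^j$ values of $q$, which gives the last assertion. ∎

To handle infinitely many decisions we arrange them in a tree. A *tree of shape $(J,B)$* has its root at level $0$, all its leaves at level $J$, and at most $B$ children at each node. Attach a real variable $y_u$ to each node $u$ other than the root, and let $y_j$ collect the variables at level $j$. Given numbers $a_z$ at the leaves, with $\max_za_z=0$, define

$$W(y)=\max_z\Big(a_z+\sum_{u\preceq z}y_u\Big).$$

The sum runs over the path from the root to $z$, the root excluded. Note that

$$W(0)=0,\qquad|W(y)-W(y')|\le\sum_j\|y_j-y'_j\|_\infty. \tag{4.1}$$

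**Proposition 4.2.** Let $B,R\ge2$ be integers. There are numbers $s_j$, depending only on $J,B,R$, with

$$\log(5R)\le s_1\le\dots\le s_J,\qquad s_j\le CB^{j/2}\log^{j+1}(BR),$$

where $C$ depends only on $J$, that have the following property. For every such $W$ there is $F\in\mathcal A(s_1,\dots,s_J)$, with values in $[0,1]$, for which

$$|JR(2F(y)-1)-W(y)|\le J+2\qquad\text{whenever }\|y\|_\infty\le R.$$

**Proof.** For integers $0<|\tau|\le R$ put $\phi_\tau(y)=(1-|y-\tau|)_+$, and put $\phi_0=1-\sum_{\tau\ne0}\phi_\tau$. These functions are nonnegative and sum to one. Those with $\tau\ne0$ are elementary, by Fejér's formula, and so is $\phi_0/(2R+1)$.

Given $y$, let $\tau_u$ be independent random integers with $\Pr(\tau_u=\tau)=\phi_\tau(y_u)$. Then $|W(\tau)|\le JR$. If $\|y\|_\infty\le R$, then also $|W(\tau)-W(y)|\le J$.

For an integer $t$, let $p_u(t)$ be the probability that some leaf $z$ of the subtree at $u$ has $a_z+\sum_{u\prec w\preceq z}\tau_w\ge t$. At a leaf, $p_z(t)=\mathbf 1\{a_z\ge t\}$. At any other node,

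$$p_u(t)=1-\prod_{w\text{ child of }u}\Big(1-\sum_\tau\phi_\tau(y_w)\,p_w(t-\tau)\Big).$$

Define $F_u(t)$ by the same recursion, with $1-\prod(1-z_i)$ replaced by the polynomial $q$ of Lemma 4.1. Take $\kappa=(2J^2RB^J)^{-1}$, and set missing arguments of $q$ to zero. Then $0\le F_u(t)\le1$. An error $e$ at one level becomes at most $\kappa+Be$ at the level above. Hence $|F_o(t)-p_o(t)|\le JB^J\kappa$ at the root $o$.

Let $F$ be the average of $F_o(t)$ over the $2JR$ integers $-JR<t\le JR$. Summing over the same integers, we have

$$-JR+\sum_tp_o(t)=E\lfloor W(\tau)\rfloor .$$

So $JR(2F-1)$ is within $1$ of $E\lfloor W(\tau)\rfloor$, and the asserted approximation follows.

It remains to identify the class of $F$. Put $s_j=D^j\log(5R(2B+1))$. We claim that $F_u(t)\in\mathcal A(s_1,\dots,s_i)$ when $u$ lies $i$ levels above the leaves, the variables being those of the last $i$ levels. Expand $q$ and the sums over $\tau$. Each term is a multiple of an elementary function of the children's variables, times a product of at most $D$ functions $F_w(\cdot)$. The moduli of the multipliers sum to at most $(2B+1)^D(5R)^D=e^{s_1}$. By induction, each product belongs to $\mathcal A(Ds_1,\dots,Ds_{i-1})=\mathcal A(s_2,\dots,s_i)$. This proves the claim, and convexity gives the assertion for $F$. ∎

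## 5. BIAS OF THE VALUE

Given $m$ independent observations from $P$, let $\tilde P$ be the empirical measure of the first $\lfloor m/3\rfloor$, and $\hat P$ that of the next $\lfloor m/3\rfloor$. We use the remaining observations to correct $v(\hat P)$.

A *scheme of shape $(J,B)$* is a rule that computes the following from $\tilde P$: a tree of that shape, a decision $x_u$ for each node other than the root, and a partition of $X$ into nonempty Borel sets $X_z$ indexed by the leaves. Put $g_u=h_{x_u}$ at level one. At deeper levels put $g_u=h_{x_u}-h_{x_{u'}}$, where $u'$ is the parent of $u$. For $x\in X_z$ put $r_x=h_x-h_{x_z}$, so that

$$h_x=\sum_{u\preceq z}g_u+r_x. \tag{5.1}$$

Let $\sigma_j$ be the largest of the norms $\|g_u\|_{L^2(P)}$ at level $j$.

**Proposition 5.1.** Fix $J$, and let $L_0\le L\le m$, where $L_0$ is a sufficiently large constant depending on $J$. Consider a scheme of shape $(J,B)$ with $2\le B\le L^2$. Let $s_j$ be given by Proposition 4.2 with $R=\lceil L^2\rceil$, and suppose that $s_J\le L/\lambda^5$. Then there is a statistic $T'$ of the $m$ observations, with $|T'|\le Ce^{L/4}/\sqrt m$, such that for every $P$

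$$\big|E\big(v(\hat P)+T'\big)-v(P)\big|\le\frac{C\lambda^3}{\sqrt{mL}}\Big(1+\sum_{j=1}^J\sqrt{s_j}\,E\sigma_j\Big)+E\sup_x|(P-\hat P)r_x|. \tag{5.2}$$

The constant $C$ depends only on $J$.

**Proof.** Put $\Delta=(mL)^{-1/2}$ and

$$a_z=\Delta^{-1}\Big(\sup_{x\in X_z}\big(c(x)+\hat Ph_x\big)-v(\hat P)\Big),\qquad y_u=\Delta^{-1}(P-\hat P)g_u.$$

Then $\max a_z=0$, and (5.1) gives

$$|v(P)-v(\hat P)-\Delta W(y)|\le\sup_x|(P-\hat P)r_x|. \tag{5.3}$$

Let $F$ be given by Proposition 4.2, and put $G=JR(2F-1)$.

Cut the unused observations into blocks of length $b=\lfloor m/L\rfloor$. Regard each block as one observation from $Q=P^b$. For a block $\zeta=(\xi_1,\dots,\xi_b)$, let $\psi_j(\zeta)$ have the coordinates

$$\Delta^{-1}\Big(\frac1b\sum_{i=1}^bg_u(\xi_i)-\hat Pg_u\Big),\qquad u\text{ at level }j.$$

Put $M_j=L^2/(s_j\lambda^5)$. Then $L\le M_j\le L^2$, and $M_j\ge(J+1)s_j$ if $L_0$ is large.

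Apply Proposition 3.3 conditionally on $\tilde P$ and $\hat P$. The resulting statistic $U$ has cost at most $CL\lambda^{-1/2}\le L/5$. It therefore needs at most $m/5$ of the original observations, and these are available. Put

$$T'=\Delta JR\,(2\operatorname{Re}U-1).$$

This has the required size. Since $e^{-s_1}\le1/(5R)$,

$$|ET'-\Delta\,EG(Y)|\le C\Delta. \tag{5.4}$$

We compare $Y$ with $y$. For $u$ at level $j$,

$$\Delta(Y_u-y_u)=\frac1{bM_j}\sum_{i=1}^{b\Pi_j}\big(g_u(\xi'_i)-Pg_u\big)+\Big(\frac{\Pi_j}{M_j}-1\Big)\Delta y_u,$$

where the $\xi'_i$ are independent with law $P$. The logarithm of the number of nodes is at most $C\lambda$, and $|g_u|\le2$. Hoeffding's inequality thus gives $E(\Delta^2\|y\|_\infty^2\mid\tilde P)\le C\lambda/m$. Apply Bernstein's inequality to the sum, conditionally on $\Pi_j$, and use $E\Pi_j=\operatorname{Var}\Pi_j=M_j$. We obtain

$$\Delta\,E\big(\|Y_j-y_j\|_\infty^2\mid\tilde P\big)^{1/2}\le C\Big(\sigma_j\sqrt{\frac{\lambda}{bM_j}}+\frac{\lambda}{bM_j}+\sqrt{\frac{\lambda}{mM_j}}\Big).$$

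Now $bM_j\ge mL/(2s_j\lambda^5)\ge m/2$, and so

$$E\big(\|Y_j-y_j\|_\infty^2\mid\tilde P\big)^{1/2}\le C\big(\lambda^3\sigma_j\sqrt{s_j}+\lambda\big). \tag{5.5}$$

Since $\sigma_j\le2$ and $s_j\le L/\lambda^5$, it also follows that $E\|Y\|_\infty^2\le C\lambda^2L\le CR$.

If $\|Y\|_\infty\le R$, then $|G(Y)-W(Y)|\le J+2$. Otherwise this difference is at most $JR+J\|Y\|_\infty\le2J\|Y\|_\infty^2/R$. Hence $E|G(Y)-W(Y)|\le C$. Combining this with (4.1) and (5.3)–(5.5) gives (5.2). ∎

We need two standard facts about the empirical measure $P_n$ of $n$ observations. Let $\mathcal G$ be a class of functions bounded by $2$. Suppose that its $L^2(Q)$ covering numbers at radius $\delta\le1$ are at most $A'\delta^{-\alpha'}$, for all finitely supported $Q$. Then

$$E\sup_{g\in\mathcal G}\big(\|g\|_{L^2(P)}-2\|g\|_{L^2(P_n)}\big)_+\le C\sqrt{\log(2n)/n}. \tag{5.6}$$

This follows by integrating the tail bound in [9, Theorem 11.2]. If moreover $\|g\|_{L^2(P)}\le\sigma\le2$ on $\mathcal G$, then by [6, Corollary 5.1]

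$$E\sup_{g\in\mathcal G}|(P_n-P)g|\le C\Big(\sigma\sqrt{\frac{\log(4/\sigma)}n}+\frac{\log(4/\sigma)}n\Big). \tag{5.7}$$

The constants depend only on $A'$ and $\alpha'$. For a payoff of order $\alpha$, both facts apply to the functions $h_x$ and to their differences.

We can now state the main estimate.

**Theorem 5.2.** Let $3\le L\le m$, and consider either of the following cases.

(i) $X$ has $k$ elements, $2\le k\le L^2$, and $\epsilon(m,L)=\lambda^4k^{1/4}/\sqrt{mL}$.

(ii) $f$ is of order $\alpha$ with constant $A$, a number $\beta>0$ is fixed, and $\epsilon(m,L)=m^{-1/2}L^{-\gamma(\alpha)+\beta}$.

Then there is a statistic $T=v(\hat P)+T'$ of $m$ observations with

$$|T'|\le Ce^{L/4}/\sqrt m,\qquad\sup_P|ET-v(P)|\le C\epsilon(m,L).$$

The constant is absolute in case (i), and depends only on $A,\alpha,\beta$ in case (ii).

**Proof.** (i) Take $J=1$ and $B=k$, with one leaf for each decision. Then $r_x=0$, $\sigma_1\le1$ and $s_1\le C\sqrt k\lambda^2$. If $L\ge L_0$ and $s_1\le L/\lambda^5$, the result is (5.2). Otherwise $L\le C\sqrt k\lambda^7$, and we take $T'=0$. By Hoeffding's inequality the bias is then at most $C\sqrt{\lambda/m}\le C\epsilon(m,L)$.

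(ii) A payoff of order $\alpha<4$ is also of order $4$, so we may assume $\alpha\ge4$. For $L$ below any fixed constant, $T'=0$ suffices, by (5.7). Let $L$ be large. Fix $J$ with $1/(2J+2)<\beta$, and put

$$B_0=\lceil L^{2/(J+1)}\rceil,\qquad\delta_j=B_0^{-j/\alpha}.$$

For $1\le j\le J$, choose greedily a maximal set $\mathcal N_j$ of decisions that are pairwise more than $\delta_j$ apart in $L^2(\tilde P)$. It has at most $AB_0^j$ elements, and every decision is within $\delta_j$ of it.

The leaves are the points of $\mathcal N_J$, and the sets $X_z$ assign each decision to a nearest leaf. Suppose that the $n_{j+1}$ nodes at level $j+1\ge2$ have been formed. Group them according to a nearest point of $\mathcal N_j$, and split each group into as few parts of size at most $B_0$ as possible. Give each part a parent carrying that point of $\mathcal N_j$. Then $n_j\le AB_0^j+n_{j+1}/B_0$, so that $n_j\le JAB_0^j$. Finally attach the nodes at level one to the root.

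This is a scheme of shape $(J,B)$ with $B=\lceil JAB_0\rceil$. Consequently $s_j\le CB_0^{j/2}\lambda^{J+1}$, and for large $L$ the hypotheses of Proposition 5.1 hold.

Let $Z$ be the supremum in (5.6) for $\tilde P$ and the differences $h_x-h_{x'}$. Since $L\le m$ and $\alpha\ge4$, we have $EZ\le C\sqrt{\lambda/L}\le C\delta_J$. Also $\sigma_j\le2\delta_{j-1}+Z$, and therefore

$$\sqrt{s_j}\,E\sigma_j\le C\lambda^{J+1}B_0^{1/\alpha+j(1/4-1/\alpha)}\le C\lambda^{J+1}B_0^{1/4}L^{1/2-2/\alpha}.$$

Apply (5.7) to the functions $r_x$, conditionally on $\tilde P$, with $\sigma=\min\{2,2\delta_J+Z\}$. This gives

$$E\sup_x|(P-\hat P)r_x|\le C\big(\delta_J\sqrt{\lambda/m}+\lambda/m\big),\qquad\text{where }\delta_J\le B_0^{1/4}L^{-2/\alpha}.$$

Insert these estimates in (5.2). Since $B_0^{1/4}\le CL^{1/(2J+2)}$, the bias is at most $Cm^{-1/2}L^{-2/\alpha+\beta}$. ∎

## 6. STABILITY OF SENSORS

Two further quantities are governed by the same rates as $\omega_f$. The first is the least worst-case bias,

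$$b_f(m)=\inf_T\sup_P|ET-v(P)|,$$

where $T$ ranges over statistics of $m$ observations. The second is the minimax error in estimating the value of a sensor,

$$\mathcal R_f(m,N)=\inf_{\hat v}\sup_SE|\hat v-val(f,S)|.$$

Here $\hat v$ is computed from the records of $N$ independent markets, that is, from $N$ independent draws from $S^{(m)}$. We take $N\ge e^3$.

**Theorem 6.1.** Each of the following bounds holds whenever case (i) or (ii) of Theorem 5.2 applies with the indicated $L$. The constants have the dependence stated there.

$$\begin{aligned}
\omega_f(m,\eta)&\le\eta+C\epsilon(m,L),&&L=\min\{m,\log(1/\eta)\};\\
b_f(m)&\le C\epsilon(m,L),&&L=m;\\
\mathcal R_f(m,N)&\le N^{-1/2}+C\epsilon(m,L),\quad&&L=\min\{m,\log N\}.
\end{aligned}$$

**Proof.** Let $T$ be given by Theorem 5.2. The second bound is immediate. For every sensor,

$$\Big|\int T\,dS^{(m)}-val(f,S)\Big|\le C\epsilon(m,L).$$

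Since $|v-\sup c|\le1$, the statistic $T$ differs from a constant by at most $H=1+Ce^{L/4}/\sqrt m$. Thus $\omega_f(m,\eta)\le C\epsilon(m,L)+\eta H$. Averaging $T$ over the $N$ markets gives $\mathcal R_f(m,N)\le C\epsilon(m,L)+H/\sqrt N$. In the respective cases $\eta\le e^{-L}$ and $N^{-1/2}\le e^{-L/2}$. Finally, $e^{-L/4}/\sqrt m\le C\epsilon(m,L)$. ∎

## 7. SENSORS THAT SAMPLES CANNOT SEPARATE

We turn to lower bounds. For $\theta\in[-1,1]^k$ write $\theta^*=\max\{0,\theta_1,\dots,\theta_k\}$.

**Lemma 7.1.** Let $k,r\ge1$ be integers and $D=\lceil\sqrt k/6\rceil$. There are probabilities $\mu_0,\mu_1$ on $[-1,1]$ whose moments agree up to order $r$, and probabilities $\pi_+,\pi_-$ on $[-1,1]^k$, such that

$$\pi_+-\pi_-=\sum_{I\subset\{1,\dots,k\},\ |I|\ge D}w_I\,(\mu_1-\mu_0)^{\otimes I}\otimes\mu_0^{\otimes I^c},\qquad|w_I|\le2, \tag{7.1}$$

and

$$\int\theta^*\,d(\pi_+-\pi_-)\ge\frac1{Cr\log^2(2kr)}. \tag{7.2}$$

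**Proof.** Choose a positive integer $\Lambda\le C\log(2kr)$ such that $K=2^{\Lambda-1}\ge900kr\Lambda^2$. Put $a=1/(r\Lambda^2)$.

Let $p$ be a polynomial of degree at most $r$, with $|p|\le1$ on $[-1,0]$ and $|p|\le K$ on $[-1,1]$. V. Markov's inequality for coefficients gives $|p^{(j)}(0)|\le Kr^j$. So on $[-1/r,1/r]$ the Taylor polynomial $\tilde p$ of degree $\Lambda$ differs from $p$ by at most $K\sum_{j>\Lambda}1/j!\le1$. In particular $|\tilde p|\le2$ on $[-1/r,0]$. The extremal growth property of Chebyshev polynomials gives

$$|\tilde p(a)|\le2\,\mathrm{Ch}_\Lambda(1+2/\Lambda^2)\le2\cosh2<8.$$

Hence $|p(a)|\le9$.

By the Hahn–Banach theorem there are signed measures $\nu_1$ on $[-1,0]$ and $\nu_2$ on $[-1,1]$, with $\|\nu_1\|+K\|\nu_2\|\le9$, such that $p(a)=\int p\,d(\nu_1+\nu_2)$ for all $p$ of degree at most $r$. The positive measures $\nu_1^++\nu_2^+$ and $\delta_a+\nu_1^-+\nu_2^-$ thus have the same moments up to order $r$. Their common mass lies in $[1,10]$. Normalize them to obtain $\mu_0$ and $\mu_1$ respectively. Then

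$$\mu_0((0,1])\le9/K,\qquad\mu_1((a,1])\le9/K,\qquad\mu_1(\{a\})\ge1/10.$$

For $0\le t\le1$ put $\mu_t=\mu_0+t(\mu_1-\mu_0)$ and $G(t)=\int\theta^*d\mu_t^{\otimes k}$. Since $9k/K\le a/100$,

$$0\le G\le1.01a,\qquad G(0)\le0.01a,\qquad G(1/k)\ge(1-e^{-1/10})a\ge0.09a.$$

Suppose that a polynomial of degree less than $D$ were within $0.01a$ of $G$ on $[0,1]$. Its derivative would be at least $0.06ak$ somewhere. But A. Markov's inequality bounds the derivative by $2(D-1)^2\cdot1.02a<0.06ak$. So no such polynomial exists.

By duality there is a signed measure $\nu$ on $[0,1]$, of norm one, that annihilates the polynomials of degree less than $D$ and has $\int G\,d\nu\ge a/100$. Put

$$\pi_\pm=2\int\mu_t^{\otimes k}\,\nu^\pm(dt).$$

These are probabilities, and they satisfy (7.2). Expanding $\mu_t^{\otimes k}$ in powers of $t$ gives (7.1), with $w_I=2\int t^{|I|}d\nu$. ∎

We call a family $(P_\theta)$, $\theta\in[-1,1]^k$, a *cube of radius* $\rho\le1$ if it has one of the following two forms.

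(a) $P_\theta$ is the law of a sequence of independent signs. For $i\le k$ the $i$th sign has mean $\rho\,b_i\theta_i$, with fixed $b_i\in[0,1]$. The other signs have mean zero.

(b) $dP_\theta=(1+\rho\langle\theta,\phi\rangle)\,dP_0$, where $\phi:\Xi\to\mathbb R^k$ satisfies $P_0\phi=0$, $P_0(\phi\phi^{\mathsf T})\preceq\mathrm{Id}$, and $\rho\sum_i|\phi_i|\le1/2$.

**Proposition 7.2.** Let $3\le L\le m$ and $1\le k\le L^2$. Put

$$r=\lceil48L\lambda/\sqrt k\rceil,\qquad\rho_*=\min\big\{1,\sqrt{r/(200m)}\big\}.$$

Suppose that $(P_\theta)$ is a cube of radius $\rho\le\rho_*$, and that $v(P_\theta)-\sigma\rho\,\theta^*$ is affine in $\theta$ for some $\sigma>0$. Then

$$\omega_f(m,e^{-3L})\ge\frac{\rho}{\rho_*}\cdot\frac{\sigma k^{1/4}}{C\lambda^3\sqrt{mL}}.$$

**Proof.** Let $S_\pm$ be the law of $P_\theta$ when $\theta$ has the law $\pi_\pm$ of Lemma 7.1. By (7.1), $\pi_+-\pi_-$ annihilates affine functions. By (7.2), the two values therefore differ by at least $\sigma\rho/(Cr\lambda^2)$. We have $r\le CL\lambda/\sqrt k\le Cm\lambda$, and hence $\rho_*\ge C^{-1}\sqrt{r/(m\lambda)}$. So the difference of the values is as large as asserted.

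It remains to bound $\|S_+^{(m)}-S_-^{(m)}\|$. Fix $I$ and the coordinates of $\theta$ outside $I$. Let $\bar P$ be the member of the cube with $\theta_I=0$, and put

$$\mathcal K(\theta_I,\theta'_I)=\int\frac{dP_\theta}{d\bar P}\,\frac{dP_{\theta'}}{d\bar P}\,d\bar P.$$

In form (a), $\mathcal K=\prod_{i\in I}(1+\rho^2b_i^2\theta_i\theta_i')$. In form (b), $\mathcal K=1+\rho^2\langle\theta_I,Q\theta'_I\rangle$ with $0\preceq Q\preceq2\,\mathrm{Id}$, because $d\bar P/dP_0\ge1/2$. In both forms,

$$0\preceq\mathcal K\preceq\exp(2\rho^2\langle\theta_I,\theta'_I\rangle)$$

in the order of positive semidefinite kernels. By the Schur product theorem, this order is preserved under $m$th powers.

Write $\tau=(\mu_1-\mu_0)^{\otimes I}$. Bounding the norm in $L^1(\bar P^m)$ by the norm in $L^2(\bar P^m)$, we get

$$\Big\|\int P_\theta^m\,\tau(d\theta_I)\Big\|^2\le\iint\mathcal K^m\,d\tau\,d\tau\le\Big(4\sum_{n>r}\frac{(2m\rho^2)^n}{n!}\Big)^{|I|}\le e^{-2r|I|}.$$

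The last step uses $2m\rho^2\le r/100$, which makes the $n$th term at most $(e/100)^n$.

Now integrate over the remaining coordinates and sum in (7.1). Since $r\ge2\log(2k)$ and $rD\ge8L$,

$$\|S_+^{(m)}-S_-^{(m)}\|\le2\sum_{j\ge D}(ke^{-r})^j\le2e^{-rD/2}\le e^{-3L}.\qquad∎$$

An exponentially small difference between the sample laws can be removed altogether. The tool is the representation of a symmetric measure as a signed mixture of product measures.

**Lemma 7.3.** For every payoff, $\omega_f(m,0)\ge\frac12\omega_f(m,e^{-3m})-e^{-m}$.

**Proof.** By the polarization formula, the symmetrization of $\delta_{\xi_1}\otimes\dots\otimes\delta_{\xi_m}$ equals

$$\frac1{m!}\sum_{\emptyset\ne I\subset\{1,\dots,m\}}(-1)^{m-|I|}\,|I|^m\Big(\frac1{|I|}\sum_{i\in I}\delta_{\xi_i}\Big)^{\otimes m}.$$

The moduli of the coefficients sum to at most $(2e)^m$.

Suppose $\|S^{(m)}-S'^{(m)}\|\le e^{-3m}$, and integrate the formula against this symmetric signed measure. We obtain a signed measure $\kappa$ on distributions with $\kappa^{(m)}=S^{(m)}-S'^{(m)}$ and $\|\kappa\|\le e^{-m}$. The measures $S+\kappa^-$ and $S'+\kappa^+$ have the same sample law, and hence a common mass, which lies in $[1,2]$. Normalize them and use $|v-\sup c|\le1$. ∎

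**Remark 7.4.** Let $k\le m^2$, and take $r=\lceil m/D\rceil$ in Lemma 7.1. A monomial of degree at most $m$ has fewer than $D$ exponents exceeding $r$, so (7.1) annihilates it. By (7.2), every polynomial of degree $m$ in $\theta$ differs from $\theta^*$ by at least $\sqrt k/(Cm\log^2m)$ somewhere. The statistic of Theorem 5.2 escapes this bound because its expectation involves the joint distribution of the payoffs, although $v(P)$ depends only on their means.

## 8. ON THE EXAMPLES

We first find the order of the discontinuous examples.

**Proposition 8.1.** Let $X\subset[0,1]^d$. Suppose that for each $\xi$ there are $p$ affine functions $a_i(\cdot,\xi)$ on $\mathbb R^d$ such that

$$|h(x,\xi)-h(x',\xi)|\le\ell\,\|x-x'\|_1$$

whenever each $a_i(\cdot,\xi)$ has the same sign (negative, zero or positive) at $x$ and $x'$. Then $f$ is of order $2d$, with a constant depending only on $d,p,\ell$. This covers Examples 2.2 and 2.3, so Theorem 6.1 applies to them with $\gamma=\min\{1/2,1/d\}$.

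**Proof.** Given $Q$, draw an open half-space, possibly degenerate, as follows. With probability $1/2$ take $\{\pm a_i(\cdot,\xi)>0\}$, where $\xi$ has law $Q$, and the index and the sign are uniform. Otherwise take $\{x:x_j>t\}$, with $j$ and $t\in[0,1]$ uniform. Let $\varrho(x,x')$ be the probability that the half-space contains exactly one of $x$ and $x'$.

The $Q$-probability that some sign differs is at most $4p\varrho$, and $\|x-x'\|_1\le2d\varrho$. Hence $\|h_x-h_{x'}\|^2_{L^2(Q)}\le C\varrho(x,x')$. Any $n$ half-spaces produce at most $Cn^d$ membership patterns. Under this condition, Haussler's packing lemma ([10]; see [16, Lemma 5.14]) bounds the size of an $\varepsilon$-separated set for $\varrho$ by $C\varepsilon^{-d}$. The lemma passes from counting measures to arbitrary probabilities by the law of large numbers. Take $\varepsilon=\delta^2/C$.

In Example 2.2 the single function $x-\xi$ serves. In Example 2.3, for each $z\in Z$ the optimal cost over $y$ is a Lipschitz function of $b$ on the polyhedron where the problem is feasible. Take for the $a_i$ the inequalities defining these polyhedra, evaluated at $b(\xi)-V(\xi)x$. If their signs agree at $x$ and $x'$, then the same vectors $z$ are feasible at both, and the Lipschitz bound follows. ∎

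The last result shows that Theorem 6.1 is sharp.

**Theorem 8.2.** Let $L=\min\{m,\log(1/\eta)\}$. The inequality

$$\omega_f(m,\eta)\ge C^{-1}\big(\eta+\lambda^{-3}\epsilon_*\big) \tag{8.1}$$

holds in each of the following cases.

(i) The finite version of Example 2.4, with $2\le k\le L^2$ and $\epsilon_*=k^{1/4}/\sqrt{mL}$.

(ii) The infinite version of Example 2.4, with $\epsilon_*=m^{-1/2}L^{-\gamma(\alpha)}$.

(iii) The newsboy of Example 2.2, with $\epsilon_*=1/\sqrt{mL}$.

(iv) The fixed charge (2.1) on a suitable finite set $X\subset[0,1]^d$ depending on $L$, with $\epsilon_*=m^{-1/2}L^{-\min\{1/2,1/d\}}$, provided that $d\le2$ or $L\le m^{1/6}$.

Under the same conditions, with $L=m$ and $L=\min\{m,\log N\}$ respectively,

$$b_f(m)\ge C^{-1}\lambda^{-3}\epsilon_*,\qquad\mathcal R_f(m,N)\ge C^{-1}\big(N^{-1/2}+\lambda^{-3}\epsilon_*\big).$$

The constant is absolute in (i). In the other cases it depends only on $\alpha$, on the newsboy's prices and costs, or on $d$.

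**Proof.** We first show that $\omega_f(m,e^{-3L})\ge C^{-1}\lambda^{-3}\epsilon_*$, by exhibiting a cube for Proposition 7.2.

(i) Use form (a) with $k-1$ coordinates, $b_i=1$ and $\rho=\rho_*$. Here $\sigma=1$.

(ii) Use form (a) with $b_i=(i/k)^{1/\alpha}$ and $\rho=\rho_*$. Here $\sigma=k^{-1/\alpha}$. Take $k=\lfloor L^2\rfloor$ if $\alpha\ge4$, and $k=1$ otherwise.

(iii) Let the demand be $1$ with probability $t$, and $0$ otherwise. One of the orders $0$ and $1$ is optimal, and the value is

$$t(p-q-K)+(q+K)(t-t_0)_+,\qquad t_0=q/(q+K).$$

Use form (b) around $t=t_0$, with $k=1$, $\phi(\xi)=\xi-t_0$ and $\rho=\rho_*/2$. Here $\sigma=(q+K)t_0(1-t_0)$.

(iv) Take $k=1$ if $d\le2$, and $k=\lfloor L^2\rfloor$ otherwise. Put $n=\lceil(k+1)^{1/d}\rceil$. Let $X$ consist of the origin and $k$ further points of the grid $\{0,1/n,\dots,(n-1)/n\}^d$. Under $P_0$ let $u$ and $t$ be independent and uniform. Then the functions $g_x=h_x-h_0$ have mean zero, and $P_0(h_x-h_{x'})^2$ is a positive constant times $|x-x'|$.

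Given real numbers $w_x$ for $x\ne0$, put $w_0=-\sum_{x\ne0}w_x$. Recall that $|x|$ is a constant multiple of $\int_{\mathbb R^d}(1-\cos\langle\zeta,x\rangle)|\zeta|^{-d-1}d\zeta$. It follows that

$$P_0\Big(\sum_{x\ne0}w_xg_x\Big)^2=C^{-1}\int_{\mathbb R^d}\Big|\sum_{x\in X}w_xe^{i\langle\zeta,x\rangle}\Big|^2\frac{d\zeta}{|\zeta|^{d+1}}\ge\frac1{Cn}\sum_{x\ne0}w_x^2.$$

For the inequality, restrict the integral to $[-\pi n,\pi n]^d$, bound the weight from below, and use the orthogonality of the exponentials.

Thus the Gram matrix $\Gamma$ of $g=(g_x)_{x\ne0}$ satisfies $\Gamma\succeq\sigma^2\mathrm{Id}$, with $\sigma=C^{-1}k^{-1/(2d)}$. Put $\phi=\sigma\Gamma^{-1}g$. Then

$$P_0\phi=0,\qquad P_0(\phi\phi^{\mathsf T})\preceq\mathrm{Id},\qquad P_0(g\phi^{\mathsf T})=\sigma\,\mathrm{Id},\qquad\sum_i|\phi_i|\le k/\sigma.$$

The number $\rho_*k/\sigma$ is bounded by a constant. This is clear if $k=1$. Otherwise it is at most $C\sqrt\lambda\,L^{5/2}/\sqrt m$, and $m\ge L^6$. So form (b) gives a cube of radius $\rho=\rho_*/C$. On it, $v(P_\theta)=P_\theta h_0+\sigma\rho\,\theta^*$, and Proposition 7.2 gives the required bound.

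We now deduce (8.1). If $L=\log(1/\eta)$, then $e^{-3L}\le\eta$, and the second term in (8.1) follows. Otherwise $L=m$. For large $m$, Lemma 7.3 gives the same term for $\omega_f(m,0)$. For the remaining $m$, use the fact that $\omega_f(m,0)$ is nonincreasing in $m$.

In every example there are point masses $P,P'$ with $|v(P)-v(P')|\ge C^{-1}$. Comparing the sensors $\delta_P$ and $(1-\eta/2)\delta_P+(\eta/2)\delta_{P'}$ gives the first term in (8.1).

A statistic has the same mean under two sensors with the same sample law, so $b_f(m)\ge\omega_f(m,0)/2$. If $\|S^{(m)}-S'^{(m)}\|\le1/N$, then the laws of the $N$ records have a common part of mass at least $1/2$. Hence $\mathcal R_f(m,N)\ge\omega_f(m,1/N)/4$. The same two-point argument, applied to the mixtures of $\delta_P$ and $\delta_{P'}$ with weights $\frac12\pm\frac1{10\sqrt N}$, gives the term $N^{-1/2}$. ∎

**Remark 8.3.** A payoff that is Lipschitz in $x\in[0,1]^d$, uniformly in $\xi$, is of order $d$. Theorem 6.1 then gives the exponent $\min\{1/2,2/d\}$. By Theorem 8.2(iv), for $d\ge3$ and $L\le m^{1/6}$ a single fixed charge lowers the exponent to $1/d$. So jumps do not destroy the stability of sensors under sampling, but they do make it worse. For mixed-integer recourse with $d\ge3$ and $L>m^{1/6}$ the upper bound remains valid, and we have not determined whether it is attained.

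## REFERENCES

[1] Z. Artstein and R.J-B Wets, Sensors and information in optimization under stochastic uncertainty. *Mathematics of Operations Research* 18 (1993).

[2] Z. Artstein and R.J-B Wets, Stability results for stochastic programs and sensors, allowing for discontinuous objective functions. *SIAM J. on Optimization* 4, pp. 537-550.

[3] D.P. Bertsekas and S.E. Shreve, *Stochastic Optimal Control: The Discrete Time Case.* Academic Press, New York, 1978.

[4] M. Bun, R. Kothari and J. Thaler, The polynomial method strikes back: tight quantum query bounds via dual polynomials. *Theory of Computing* 16 (2020).

[5] T.T. Cai and M.G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39 (2011).

[6] V. Chernozhukov, D. Chetverikov and K. Kato, Gaussian approximation of suprema of empirical processes. *Annals of Statistics* 42 (2014).

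[7] D. Dentcheva and Y. Lin, Bias reduction in sample-based optimization. arXiv:2103.07553.

[8] R.A. DeVore and G.G. Lorentz, *Constructive Approximation.* Springer-Verlag, Berlin, 1993.

[9] L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression.* Springer-Verlag, New York, 2002.

[10] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *J. Combinatorial Theory A* 69 (1995).

[11] T. Hironaka, M.B. Giles, T. Goda and H. Thom, Multilevel Monte Carlo estimation of the expected value of sample information. arXiv:1909.00549.

[12] J. Lee and E.H. Kennedy, Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

[13] O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113 (1999).

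[14] J. Li, Y. Rabani, L.J. Schulman and C. Swamy, Learning arbitrary statistical mixtures of discrete distributions. arXiv:1504.02526.

[15] W.-K. Mak, D.P. Morton and R.K. Wood, Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters* 24 (1999).

[16] J. Matoušek, *Geometric Discrepancy.* Springer-Verlag, Berlin, 1999.

[17] D.J. Newman and T.J. Rivlin, Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae* 14 (1976).

[18] X. Nguyen and Y. Wei, Optimal transport based theory for latent structured models. arXiv:2601.11465.

[19] N. Nisan and M. Szegedy, On the degree of Boolean functions as real polynomials. *Computational Complexity* 4 (1994).

[20] A. Orlitsky, A.T. Suresh and Y. Wu, Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences* 113 (2016).

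[21] T.J. Rivlin, *Chebyshev Polynomials*, second edition. Wiley, New York, 1990.

[22] W. Römisch, Stability of stochastic programming problems. In *Stochastic Programming*, A. Ruszczyński and A. Shapiro eds., Elsevier, Amsterdam, 2003.

[23] R. Schultz, Rates of convergence in stochastic programs with complete integer recourse. *SIAM J. on Optimization* 6 (1996).

[24] A.A. Sherstov, Algorithmic polynomials. *SIAM J. on Computing* 49 (2020).

[25] K. Tian, W. Kong and G. Valiant, Learning populations of parameters. *Advances in Neural Information Processing Systems* 30 (2017).

[26] R.K. Vinayak, W. Kong, G. Valiant and S.M. Kakade, Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.
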